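\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A Sample-Path Proof of Maximum Throughput\\
for Backpressure Traffic Signal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Wongpiromsarn et al.\ that
backpressure signal control maximizes throughput in their road network
model, in which links have unlimited storage, movements discharge at their
nominal rates and arrivals are admissible. We run the controller beside a
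stable system that carries slightly more traffic and subtract the two queue
vectors. The arrivals cancel, and stability follows by counting time slots.
This argument takes no expectations and uses neither a characterization of
the capacity region nor a randomized policy. With one further lemma on a
single queue, it also covers arrival rates strictly dominated by a point of
the explicit flow region, for i.i.d.\ or ergodic finite Markov traffic
states, and allows links to run empty.
\end{abstract}

\section{Introduction}
The amount of traffic that an urban road network can carry depends on how
its signals divide green time among competing movements. Under backpressure
control, each junction makes this decision from the queues on its own links.
The rule originates in the work of Tassiulas and Ephremides on radio
networks \cite{TE92}, and was brought to signal control by Wongpiromsarn,
Uthaicharoenpong, Wang, Frazzoli and Wang \cite{W12} and by Varaiya
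\cite{V13}. The main theorem of \cite{W12} states that, for links with
unlimited storage and i.i.d.\ traffic states, the controller stabilizes the
network whenever all arrival rates can be increased without leaving the
capacity region.

The standard proof of such a theorem \cite{NMR05,GNT06,W12} has four steps.
A limiting argument shows that stabilizable rates satisfy a system of flow
constraints. A solution of these constraints is turned into a stationary
randomized policy. Comparison with that policy bounds the expected drift of
the sum of the squared queue lengths. Finally, a drift criterion yields
stability. Expected drift is still the method presented in the recent survey
\cite{ATGL26}. The drift calculation itself is brief when arrivals are
i.i.d.\ and only a bound in the mean is wanted. However, the model in
\cite{W12} admits dependent, unbounded arrivals and defines stability along
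sample paths. Dependence is usually handled by a drift over several slots
\cite{GNT06}. Conclusions with probability 1 need a further argument, which
is given in \cite{N10a} under a fourth moment condition.

Sample-path methods have also been applied to backpressure. In \cite{N10b},
the controller is compared with policies that look a fixed number of slots
ahead. In \cite{LM17}, the benchmark is a clairvoyant policy with a given
peak backlog, and the analysis reduces this setting to one with fixed
windows. Stability against adversarial inputs is studied in
\cite{AJS07,LJA12}. The proof in \cite{LJA12}, which covers several
commodities and a weaker form of slack than ours, assigns transmissions to
packets and uses induction on the number of queues. However, its window
constraint must hold at all times, which random traffic generally violates.
In \cite{STG20}, the distance from the queues to a fluid trajectory is
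bounded deterministically by means of a sensitivity theorem for subgradient
systems.

The objective of this paper is to replace the four steps by one
deterministic inequality. By the definition of the capacity region, some
policy is stable with slightly more traffic. We measure the Euclidean norm
of the excess of the backpressure queues over the queues of that policy.
This norm grows by at most a constant in any slot, however many vehicles
arrive. It falls when it is large and the other policy's queues are short.
Hence backpressure has very long queues at most a constant times as often as
the other policy has long ones.

The ingredients have precedents. Potentials that compare an online algorithm
with a handicapped rival are standard in competitive analysis \cite{ST85}.
The Euclidean distance between two max-weight fluid trajectories is known
not to increase (see \cite{S10,STG20}), and the unsquared norm serves as a
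Lyapunov function in \cite{STZ10,ES12}. We are not aware of an earlier
statement of our inequality (Lemma~\ref{lem:comparison}) or of the resulting
proof.

The capacity region is described in two ways in \cite{W12}: by
stabilizability and by flow constraints. So that nothing rests on their
equivalence, we prove the theorem for each. For the second description, we
construct the stable comparison system from separate single-server queues.
Their stability is the only probabilistic estimate in the paper, and it
involves neither the network nor the controller.

Section~\ref{sec:prelim} collects the definitions, and
Sections~\ref{sec:problem} and~\ref{sec:controller} recall the model and the
controller. The comparison inequality and both forms of the theorem are
proved in Section~\ref{sec:evaluation}. Section~\ref{sec:conclusions} closes
with open questions.

\section{Preliminaries}
\label{sec:prelim}
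We use the notions of stability, admissibility and capacity from \cite{W12},
which follow \cite{NMR05,GNT06}. Time is divided into slots
$t=0,1,2,\ldots$. The Euclidean norm is $|\cdot|$, the all-ones vector is
$\one$, and $x^+=\max(x,0)$. Inequalities, maxima, minima and integer parts
of vectors are taken coordinatewise.

\begin{definition}
\label{def:stable}
A nonnegative sequence $r(t)$ is \emph{stable} if
\[
\lim_{V\to\infty}\ \limsup_{t\to\infty}\
\frac1t\,\#\{\tau<t: r(\tau)>V\}=0 .
\]
A vector sequence is stable if each coordinate is. A network is stable if
its queue vector is stable with probability 1.
\end{definition}

This is called strong stability in \cite{W12}. By a union bound, a finite
sum of stable sequences is stable, and a nonnegative vector sequence is
stable exactly when its norm is.

\begin{definition}
\label{def:admissible}
Let $Y(t)$ be a real process and let $H(t)$ be the history before slot $t$,
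which includes $Y(0),\ldots,Y(t-1)$. The process is \emph{admissible with
rate} $\beta$ if
\begin{itemize}
\item $\frac1t\sum_{\tau<t}\E\{Y(\tau)\}\to\beta$;
\item $\E\{Y(t)^2\mid H(t)\}\le Y_{\max}^2$ for some constant $Y_{\max}$
and all $t$;
\item each $\gamma>0$ has a window length $T$ such that, for all $t$,
\[
\E\Big\{\frac1T\sum_{k=0}^{T-1}Y(t+k)\ \Big|\ H(t)\Big\}\le\beta+\gamma .
\]
\end{itemize}
\end{definition}

Any multiple of a window length is again a window length for the same
$\gamma$.

\begin{definition}
\label{def:capacity}
The \emph{capacity region} $\Lambda$ is the closed region of rate vectors
such that admissible arrivals with rates outside $\Lambda$ cannot be
stabilized by any policy, while those with rates in
$\mathrm{int}(\Lambda)$ can be stabilized by a policy that does not see the
future.
\end{definition}

Here a closed region is a set equal to the closure of its interior. A
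controller \emph{maximizes throughput} if it stabilizes the network for all
rates in $\mathrm{int}(\Lambda)$.

The strong law for martingale differences \cite[Sec.~VII.9]{F71} is used
once, in Lemma~\ref{lem:single}.

\begin{proposition}
\label{prop:slln}
If $e_1,e_2,\ldots$ are martingale differences with
$\sup_n\E\{e_n^2\}<\infty$, then $(e_1+\cdots+e_n)/n\to0$ with
probability 1.
\end{proposition}

\section{The Traffic Signal Control Problem}
\label{sec:problem}
The network has links $1,\ldots,N$ with unlimited storage and junctions
$1,\ldots,L$. A movement $(a,b)$ takes vehicles from link $a$ to link $b$
through a junction. Junction $i$ has a finite set $\cP_i$ of phases, each of
which is a set of movements, and a finite set $\cZ_i$ of traffic states. In
phase $p_i$ and state $z_i$, movement $(a,b)$ has the nominal rate
$\xi_i(p_i,a,b,z_i)\ge0$, which is zero unless $(a,b)\in p_i$. Write
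$\cP=\prod_i\cP_i$ and $\cZ=\prod_i\cZ_i$.

A movement may also end at an exit $b\notin\{1,\ldots,N\}$, where vehicles
leave and the queue length is zero. Exits are left implicit in \cite{W12},
and our arguments hold for any set of them.

For $p\in\cP$ and $z\in\cZ$, the nominal outflow, inflow and net outflow of
link $a$ are
\begin{align*}
V_a^{out}(p,z)&=\textstyle\sum_{i,b}\xi_i(p_i,a,b,z_i),\\
V_a^{in}(p,z)&=\textstyle\sum_{i,b}\xi_i(p_i,b,a,z_i),\\
D_a(p,z)&=V_a^{out}(p,z)-V_a^{in}(p,z).
\end{align*}
Let $c=\max_{a,p,z}V_a^{out}(p,z)$, and let $\cD(z)\subset\mathbb{R}^N$ be
the convex hull of $\{D(p,z):p\in\cP\}$.

At the start of slot $t$, the controller sees the queue vector $Q(t)\ge0$
and the traffic state $z(t)$, and chooses $p(t)\in\cP$. The vector $A(t)$
counts the vehicles that enter from outside during the slot. Both $A$ and
$z$ are exogenous. In \cite[Sec.~V]{W12}, links are assumed to hold enough
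vehicles for the nominal rates to be attained, so that under every policy
\begin{equation}
\label{eq:saturated}
Q(t+1)=Q(t)+A(t)-D(p(t),z(t)).
\end{equation}
We call this the \emph{saturated model}. Of the backpressure queues we
require only the weaker relation
\begin{equation}
\label{eq:dynamics}
Q(t+1)\le\max(Q(t),c\one)+A(t)-D(p(t),z(t)).
\end{equation}
It also follows from the usual law
$Q(t+1)\le(Q(t)-V^{out})^++V^{in}+A(t)$ for links that may run empty,
because $(q-v)^+=\max(q,v)-v$.

The problem is to choose the phases so as to maximize throughput.

\section{The Backpressure-based Controller}
\label{sec:controller}
In slot $t$, the controller of \cite{W12} activates at each junction $i$ a
phase $p_i\in\cP_i$ that maximizes
\[
S_i(p_i)=\sum_{(a,b)\in p_i}\big(Q_a(t)-Q_b(t)\big)\,\xi_i(p_i,a,b,z_i(t)),
\]
with ties broken in any way. Let $D^*(t)$ be the resulting vector of nominal
net outflows. We need only the familiar max-weight property (cf.\
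\cite[Lemma~1]{W12}).

\begin{lemma}
\label{lem:basic}
$Q(t)\cdot g\le Q(t)\cdot D^*(t)$ for all $g\in\cD(z(t))$.
\end{lemma}
\begin{proof}
Collecting the coefficient of each $Q_a(t)$ gives
$\sum_iS_i(p_i)=Q(t)\cdot D(p,z(t))$. The controller maximizes every term on
the left. This proves the claim for $g=D(p,z(t))$, and hence for convex
combinations of these vectors.
\end{proof}

\section{Controller Performance Evaluation}
\label{sec:evaluation}
We first fix arbitrary sequences $A(t)$ and $z(t)$, with no probabilistic
assumption. A sequence $R(t)\ge0$ in $\mathbb{R}^N$ is a \emph{reference
with slack} $\delta>0$ if there are $g(t)\in\cD(z(t))$ such that, for all
$t$,
\begin{equation}
\label{eq:reference}
R(t+1)\ge R(t)+A(t)+\delta\one-g(t).
\end{equation}
Thus a reference receives the actual traffic plus $\delta$ on every link,
and may choose its service with full knowledge of the future. Define
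\[
C=\max_{z\in\cZ}\ \max_{g,g'\in\cD(z)}|g-g'-\delta\one|,
\qquad \kappa=1+\frac{2C}{\delta}.
\]
Taking $g=g'$ shows that $C\ge\delta$.

\begin{lemma}
\label{lem:comparison}
Let $Q$ satisfy \eqref{eq:dynamics} under the backpressure controller, let
$R$ be a reference with slack $\delta$, and let $u_0=|Q(0)+c\one|$. For
every $U\ge0$ and every horizon $n$,
\begin{multline}
\label{eq:comparison}
\#\{t<n:|Q(t)|>\kappa(U+u_0+C)\}\\
\le\kappa\,\#\{t<n:|R(t)|>U\}.
\end{multline}
\end{lemma}
\begin{proof}
The shifted sequence $\bar R(t)=R(t)+Q(0)+c\one$ also satisfies
\eqref{eq:reference}. Put
\begin{gather*}
X(t)=(Q(t)-\bar R(t))^+,\qquad x(t)=|X(t)|,\\
d(t)=g(t)-D^*(t)-\delta\one .
\end{gather*}
Then $x(0)=0$ and $|d(t)|\le C$. Since $\bar R\ge c\one$, we have
$\max(Q,c\one)\le\bar R+X$. Hence \eqref{eq:dynamics} and
\eqref{eq:reference} give $Q(t+1)-\bar R(t+1)\le X(t)+d(t)$, in which the
arrivals have cancelled. Taking positive parts and norms,
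\begin{equation}
\label{eq:up}
x(t+1)\le|X(t)+d(t)|\le x(t)+C .
\end{equation}

Call slot $t$ \emph{calm} if $|R(t)|\le U$. Set $u=U+u_0$ and
$K=(2Cu+C^2)/\delta$, so that $K\ge\delta$. In a calm slot, the vector
$Q-X=\min(Q,\bar R)$ has norm at most $u$. By Lemma~\ref{lem:basic} and
$0\le X\le Q$, we have $Q\cdot d\le-\delta\sum_aQ_a\le-\delta x$. Therefore
$X\cdot d\le-\delta x+Cu$, and squaring the first inequality in
\eqref{eq:up} gives
\[
x(t+1)^2\le x(t)^2-2\delta x(t)+\delta K .
\]
If $x(t)\ge K$, the right side is at most $(x(t)-\delta/2)^2$. Thus
\begin{equation}
\label{eq:down}
x(t+1)\le x(t)-\delta/2\quad\text{if $t$ is calm and $x(t)\ge K$.}
\end{equation}

Now consider $y(t)=(x(t)-K-C)^+$.
\begin{itemize}
\item In a slot that is not calm, $y$ rises by at most $C$, by
\eqref{eq:up}.
\item In a calm slot, $y$ does not rise. If $x(t)\ge K$, this follows from
\eqref{eq:down}. Otherwise $y(t+1)=0$ by \eqref{eq:up}.
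\item In a calm slot with $|Q(t)|>\kappa(u+C)$, we have
$x(t)\ge|Q(t)|-u>K+C+C^2/\delta$. So $y(t)>\delta$, and $y$ falls by at
least $\delta/2$, by \eqref{eq:down}.
\end{itemize}
Suppose that $k$ of the first $n$ slots are not calm and $m$ are of the last
kind. Since $y(0)=0$, we get $0\le y(n)\le Ck-\delta m/2$. The left side of
\eqref{eq:comparison} is at most $k+m\le\kappa k$.
\end{proof}

Dividing \eqref{eq:comparison} by $n$, and letting first $n$ and then $U$
tend to infinity, gives the following.

\begin{corollary}
\label{cor:transfer}
Under \eqref{eq:dynamics}, the backpressure queues are stable on every
sample path that has a stable reference.
\end{corollary}

From now on, each $A_a(t)$ is admissible with rate $\lambda_a$. The state
$z(t)$ is either i.i.d.\ or an irreducible aperiodic Markov chain on $\cZ$,
with stationary distribution $\pi$. The i.i.d.\ case of the next statement
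is the main theorem of \cite{W12}.

\begin{theorem}
\label{thm:main}
In the saturated model, suppose that $\lambda+\epsilon\in\Lambda$ for a
vector $\epsilon>0$. Then the backpressure controller stabilizes the
network. In particular, it maximizes throughput.
\end{theorem}
\begin{proof}
There are interior points of $\Lambda$ arbitrarily close to
$\lambda+\epsilon$, so $\lambda+\theta\in\mathrm{int}(\Lambda)$ for some
vector $\theta>0$. Add vehicles on a fixed timetable:
\[
A'(t)=A(t)+\lfloor(t+1)\theta\rfloor-\lfloor t\theta\rfloor .
\]
In any $T$ consecutive slots, the number added to link $a$ is within 1 of
$T\theta_a$. Hence $A'$ is admissible with rates $\lambda+\theta$. (It also
inherits rate ergodicity, which is assumed in \cite{W12}.) By
Definition~\ref{def:capacity}, some policy $p'(t)$, run on $A'$ and $z$, has
queues $Q'(t)$ that are stable with probability 1. The same is true of
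$R(t)=Q'(t)+t\theta-\lfloor t\theta\rfloor$. By \eqref{eq:saturated},
\[
R(t+1)=R(t)+A(t)+\theta-D(p'(t),z(t)).
\]
So $R$ is a reference with slack $\min_a\theta_a$, and
Corollary~\ref{cor:transfer} applies.
\end{proof}

We now turn to the second description of capacity. In
\cite[Lemma~2]{W12}, $\Lambda$ is identified with the set of net outflows of
the flows in $\sum_z\pi_z\,\mathrm{Conv}\{\xi(p,z):p\in\cP\}$, where
$\xi(p,z)$ lists the nominal rates of all movements. Net outflow is a linear
map that sends $\xi(p,z)$ to $D(p,z)$, so this set is the \emph{flow region}
\[
\Lambda_F=\Big\{\sum_{z\in\cZ}\pi_z\,g^z\ :\ g^z\in\cD(z)\Big\}.
\]
We treat $\Lambda_F$ without using that lemma, Definition~\ref{def:capacity}
or saturation. It suffices to exhibit a stable reference, and we build one
from single-server queues. For stationary ergodic input, the stability of
such a queue is due to Loynes \cite{L62}. For admissible input, we use a
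scalar drift estimate together with the martingale strong law, as in
\cite{N10a}. Taking a square root avoids the need for fourth moments.

\begin{lemma}
\label{lem:single}
Let $Y(t)$ be admissible with a negative rate. Then the queue $r(0)=0$,
$r(t+1)=(r(t)+Y(t))^+$ is stable with probability 1.
\end{lemma}
\begin{proof}
Choose $T$ and $\eta>0$ such that $S=\sum_{k<T}Y(t+k)$ satisfies
$\E\{S\mid H(t)\}\le-\eta$ for all $t$. The sum $M=\sum_{k<T}|Y(t+k)|$
satisfies $\E\{M^2\mid H(t)\}\le B$, where $B=T^2Y_{\max}^2$. Either
$r(t+T)=r(t)+S$, or the queue empties within the window and $r(t+T)\le M$.
In both cases $r(t+T)^2\le(r(t)+S)^2+M^2$. Since $|S|\le M$,
\begin{equation}
\label{eq:scalar}
\E\{r(t+T)^2-r(t)^2\mid H(t)\}\le2B-2\eta\,r(t).
\end{equation}

Fix an integer $V\ge1$, and put $\phi(t)=\sqrt{V^2+r(t)^2}$ and
$\Delta(t)=\phi(t+T)-\phi(t)$. Then $|\Delta(t)|\le M$ and
$2\phi(t)\Delta(t)\le r(t+T)^2-r(t)^2$. We have $\phi\ge V$ always, and
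$\phi\le2r$ when $r>V$. So \eqref{eq:scalar} gives
\begin{equation}
\label{eq:root}
\E\{\Delta(t)\mid H(t)\}\le\frac BV-\frac\eta2\,1_{[r(t)>V]}.
\end{equation}
Along each residue class modulo $T$, the variables
$\Delta(t)-\E\{\Delta(t)\mid H(t)\}$ are martingale differences with second
moments at most $B$. By Proposition~\ref{prop:slln}, their time average
tends to zero with probability 1. Also
$\sum_{t<n}\Delta(t)\ge-\sum_{t<T}\phi(t)$, by telescoping. Averaging
\eqref{eq:root} therefore yields
\[
\limsup_{n\to\infty}\frac1n\,\#\{t<n:r(t)>V\}\le\frac{2B}{\eta V}.
\]
With probability 1, this holds for all integers $V\ge1$.
\end{proof}

\begin{theorem}
\label{thm:flow}
Suppose that the queues satisfy \eqref{eq:dynamics} and that
$\lambda+\epsilon\in\Lambda_F$ for a vector $\epsilon>0$. Then the
backpressure controller stabilizes the network.
\end{theorem}
\begin{proof}
Write $\lambda+\epsilon=\sum_z\pi_zg^z$ with $g^z\in\cD(z)$. Let
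$g(t)=g^{z(t)}$ and $\delta=\frac13\min_a\epsilon_a$, and define
\[
Y_a(t)=A_a(t)-\lambda_a-\delta,\qquad Y'_a(t)=\lambda_a+2\delta-g_a(t).
\]
The process $Y_a$ is admissible with rate $-\delta$. The process $Y'_a$ is
bounded, and the law of $z(t)$ converges to $\pi$ uniformly over initial
states. So $Y'_a$ is admissible, for the history of $z$, with rate
$2\delta-\epsilon_a<0$. Let $R_a$ be the sum of the two queues that
Lemma~\ref{lem:single} associates with $Y_a$ and $Y'_a$. Then $R$ is stable
with probability 1, and
\begin{align*}
R_a(t+1)-R_a(t)&\ge Y_a(t)+Y'_a(t)\\
&=A_a(t)+\delta-g_a(t).
\end{align*}
So $R$ is a reference, and Corollary~\ref{cor:transfer} applies.
\end{proof}

The bound in the mean that drift proofs provide follows as well. Integrating
\eqref{eq:comparison} over $U\ge0$ gives
\[
\frac1n\sum_{t<n}|Q(t)|\le\kappa(u_0+C)+\frac{\kappa^2}{n}\sum_{t<n}|R(t)|.
\]
Taking expectations in \eqref{eq:scalar} and summing gives
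$\limsup_n\frac1n\sum_{t<n}\E\{r(t)\}\le B/\eta$. Hence, in the setting of
Theorem~\ref{thm:flow}, the time average of $\E\{|Q(t)|\}$ is bounded
whenever $\E\{|Q(0)|\}<\infty$.

\section{Conclusions and Future Work}
\label{sec:conclusions}
We derived the maximum throughput theorem of \cite{W12} from a deterministic
comparison between backpressure and any reference that carries slightly more
traffic on every link. Because the arrivals cancel, their dependence and
their size play no part in the analysis of the controller. In particular, we
do not need the bounds $A_a(t)\le A_a^{max}$ and
$\E\{A_a(t)\mid Q(t)\}\le\lambda_a$ that enter the original drift
calculation, and Markov traffic states need no separate argument.

The comparison relies on unlimited storage and on positive slack at every
link. It would be useful to know whether a similar count can handle finite
links with spillback, or can shorten the proofs for the adversarial model of
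\cite{LJA12}, where such slack need not be available.

\begin{thebibliography}{99}

\bibitem{TE92}
L.~Tassiulas and A.~Ephremides, ``Stability properties of constrained
queueing systems and scheduling policies for maximum throughput in multihop
radio networks,'' \emph{IEEE Trans. Automat. Control}, vol.~37, no.~12,
pp.~1936--1948, 1992.

\bibitem{W12}
T.~Wongpiromsarn, T.~Uthaicharoenpong, Y.~Wang, E.~Frazzoli, and D.~Wang,
``Distributed traffic signal control for maximum network throughput,''
arXiv:1205.5938, 2012.

\bibitem{V13}
P.~Varaiya, ``Max pressure control of a network of signalized
intersections,'' \emph{Transp. Res. Part C}, vol.~36, pp.~177--195, 2013.

\bibitem{NMR05}
M.~J. Neely, E.~Modiano, and C.~E. Rohrs, ``Dynamic power allocation and
routing for time-varying wireless networks,'' \emph{IEEE J. Sel. Areas
Commun.}, vol.~23, no.~1, pp.~89--103, 2005.

\bibitem{GNT06}
L.~Georgiadis, M.~J. Neely, and L.~Tassiulas, ``Resource allocation and
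cross-layer control in wireless networks,'' \emph{Found. Trends Netw.},
vol.~1, no.~1, pp.~1--144, 2006.

\bibitem{ATGL26}
A.~Al~Asif, C.~Tan, V.~V. Gayah, and H.~Liu, ``A review of max-pressure
traffic signal control algorithms: State of the art and research
opportunities,'' arXiv:2611.04029, 2026.

\bibitem{N10a}
M.~J. Neely, ``Queue stability and probability 1 convergence via Lyapunov
optimization,'' arXiv:1008.3519, 2010.

\bibitem{N10b}
M.~J. Neely, ``Universal scheduling for networks with arbitrary traffic,
channels, and mobility,'' arXiv:1001.0960, 2010.

\bibitem{LM17}
Q.~Liang and E.~Modiano, ``Network utility maximization in adversarial
environments,'' arXiv:1712.08672, 2017.

\bibitem{AJS07}
M.~Andrews, K.~Jung, and A.~Stolyar, ``Stability of the max-weight routing
and scheduling protocol in dynamic networks and at critical loads,'' in
\emph{Proc. ACM STOC}, 2007, pp.~145--154.

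\bibitem{LJA12}
S.~Lim, K.~Jung, and M.~Andrews, ``Stability of the max-weight protocol in
adversarial wireless networks,'' arXiv:1201.3066, 2012.

\bibitem{STG20}
A.~Sharifnassab, J.~N. Tsitsiklis, and S.~J. Golestani, ``Fluctuation bounds
for the max-weight policy with applications to state space collapse,''
\emph{Stochastic Systems}, vol.~10, no.~3, pp.~223--250, 2020.

\bibitem{ST85}
D.~D. Sleator and R.~E. Tarjan, ``Amortized efficiency of list update and
paging rules,'' \emph{Commun. ACM}, vol.~28, no.~2, pp.~202--208, 1985.

\bibitem{S10}
V.~G. Subramanian, ``Large deviations of max-weight scheduling policies on
convex rate regions,'' \emph{Math. Oper. Res.}, vol.~35, no.~4,
pp.~881--910, 2010.

\bibitem{STZ10}
D.~Shah, J.~N. Tsitsiklis, and Y.~Zhong, ``Qualitative properties of
$\alpha$-weighted scheduling policies,'' arXiv:1003.5979, 2010.

\bibitem{ES12}
A.~Eryilmaz and R.~Srikant, ``Asymptotically tight steady-state queue length
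bounds implied by drift conditions,'' arXiv:1104.0327, 2011.

\bibitem{F71}
W.~Feller, \emph{An Introduction to Probability Theory and Its
Applications}, vol.~II, 2nd~ed. Wiley, 1971.

\bibitem{L62}
R.~M. Loynes, ``The stability of a queue with non-independent inter-arrival
and service times,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~58, no.~3,
pp.~497--520, 1962.

\end{thebibliography}
\end{document}
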